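# A midpoint proof of Hölder stability for convex chance constrained programs

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 90C15, Secondary 90C31.
*Key words:* chance constraints, r-concave measures, strong convexity, Hölder stability.

**Abstract**

For chance constrained programs with convex data and an $r$-concave distribution $\mu$, Henrion and Römisch proved that localized solution sets are upper Hölder continuous at $\mu$, with rate $1/(2k)$ in the Kolmogorov distance. They assume a nonempty bounded solution set, a Slater point, strict complementarity, local strong convexity of $F_\mu^r$, and a Hölder rate $1/k$ for an auxiliary convex program. A short elementary proof of this theorem is given. It applies strong convexity at a single midpoint and needs no multipliers, no estimate of optimal values and no preliminary stability theorem. The Slater condition serves only to ensure that perturbed solutions exist.

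## 1 Introduction

Suppose that a decision $x\in X$ with cost $g(x)$ yields an output $h(x)$ which has to cover a random demand with probability at least $p\in(0,1)$. If the demand has distribution $\mu$ and distribution function $F_\mu(y)=\mu(\{\xi\mid \xi\le y\})$, the best decisions solve

$$\min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}. \tag{1}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $X\subseteq\mathbb R^m$ is closed and convex, and $h:\mathbb R^m\to\mathbb R^s$ has concave components. In particular, $g$ and $h$ are continuous. Inequalities between vectors are meant componentwise.

In practice one solves (1) with an approximation $\nu$ of $\mu$, taken from the set $\mathcal P(\mathbb R^s)$ of Borel probability measures. The resulting program need not be convex, even if (1) is. One wants to bound the distance from its solutions to the solution set $\Psi(\mu)$ of (1) in terms of

$$d_K(\mu,\nu)=\sup_{y\in\mathbb R^s}|F_\mu(y)-F_\nu(y)|.$$

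Henrion and Römisch obtained a Hölder bound for linear-quadratic models in [2], and for general convex data in Theorem 2.5 of [3]. The proof in [3] passes to a reduced program in the variable $y=h(x)$. It constructs a Kuhn–Tucker multiplier, shows that the multiplier is positive, and deduces quadratic growth of the Lagrangian. It also invokes a perturbation theorem of Römisch and Schultz [7, Corollary 3.7] twice, for a Lipschitz estimate of optimal values and for upper semicontinuity of the reduced solution sets. The result was improved in [4]; see also the survey [6]. As I recall them, these later treatments retain the multiplier and the estimate of optimal values. I have not rechecked their proofs.

The present note proves Theorem 2.5 of [3] without any of these steps (Theorem 2.2 below). Put $\varepsilon=d_K(\mu,\nu)$. At an original and at a perturbed solution, $F_\mu\circ h$ is at least $p-\varepsilon$. Between the two it cannot exceed $p+\varepsilon$, for such a point would minimize $g$ on all of $X$, which strict complementarity forbids. Strong convexity then forces the two outputs to lie within $O(\sqrt\varepsilon)$ of each other. The constant is explicit, and the argument works even where no multiplier exists and the Lipschitz estimate of optimal values is false (Example 2.5).

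Two ideas are borrowed. Estimating $h(x)$ first and then returning to $x$ through a convex parametric program is the plan of [2] and [3]. Testing optimality at a midpoint is a classical device from the theory of uniform convexity (cf. [1] and, for minimization over uniformly convex sets, [5]). The contribution here is Lemma 2.1, which applies this device to the original and the perturbed program at once.

## 2 Quantitative stability

The assumptions of Section 1 remain in force. As in [3], $\mu$ is $r$-concave, and we may take $r\in(-\infty,0)$. Then $F_\mu^r$ is convex and nonincreasing, with $0^r=\infty$ (see the Appendix), so $F_\mu^r\circ h$ is convex as well. Nothing is assumed about $\nu\in\mathcal P(\mathbb R^s)$.

For $V\subseteq\mathbb R^m$ write $K=X\cap\operatorname{cl}V$. The localized solution set is

$$\Psi_V(\nu)=\operatorname{argmin}\{g(x)\mid x\in K,\ F_\nu(h(x))\ge p\}. \tag{2}$$

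(The displayed definition of $\Psi_V(\nu)$ in [3] does not repeat the chance constraint, but (2) is the set used there.) The hypotheses of the theorem involve the following objects from [3]:

$$\begin{aligned}
Y_V&=\{y\in\mathbb R^s\mid h(x)\ge y\text{ for some }x\in K\},\\
\pi_V(y)&=\inf\{g(x)\mid x\in K,\ h(x)\ge y\},\\
\sigma_V(y)&=\operatorname{argmin}\{g(x)\mid x\in K,\ h(x)\ge y\},\\
Y_V(\mu)&=\operatorname{argmin}\{\pi_V(y)\mid y\in Y_V,\ F_\mu(y)\ge p\}.
\end{aligned}$$

We begin by examining the points between an original and a perturbed solution.

**Lemma 2.1** *Let $V$ be open and convex, $x_*\in\Psi(\mu)\cap V$, $x\in\Psi_V(\nu)$, and $z=x_*+\lambda(x-x_*)$ with $0\le\lambda<1$. Suppose that $F_\mu$ is continuous at a point $w\le h(z)$ and that $F_\mu(w)>p+d_K(\mu,\nu)$. Then $z$ minimizes $g$ on $X$ and $F_\mu(h(z))>p$. In particular, $z\in\Psi(\mu)$.*

**Proof:**
Since $x_*\in V$, $x\in\operatorname{cl}V$ and $\lambda<1$, we have $z\in X\cap V$. Every $u\in X$ close enough to $z$, including $z$ itself, lies in $V$ and satisfies

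$$F_\mu(h(u))\ge F_\mu\big(w+h(u)-h(z)\big)>p+d_K(\mu,\nu).$$

Such a $u$ is feasible in both (1) and (2), so

$$g(u)\ge\max\{g(x_*),g(x)\}\ge g(z).$$

Thus $z$ is a local, and by convexity a global, minimizer of $g$ on $X$. □

We can now prove the main result of [3]. The hypotheses and their numbering are unchanged.

**Theorem 2.2** (Henrion and Römisch) *Suppose that*

*(i) $\emptyset\ne\Psi(\mu)\subseteq V$, where $V$ is open, convex and bounded;*

*(ii) $F_\mu(h(\bar x))>p$ for some $\bar x\in X$ (Slater condition);*

*(iii) no point of $\Psi(\mu)$ minimizes $g$ on $X$ (strict complementarity);*

*(iv) $F_\mu^r$ is strongly convex on an open convex set $U\supseteq Y_V(\mu)$;*

*(v) for some $\bar y\in Y_V(\mu)$, $k\ge1$ and $L_\sigma>0$, all $y\in Y_V$ close to $\bar y$ satisfy*

$$\sup_{x\in\sigma_V(y)}d(x,\sigma_V(\bar y))\le L_\sigma\|y-\bar y\|^{1/k}.$$

*Then there are $L,\delta>0$ such that, for every $\nu\in\mathcal P(\mathbb R^s)$ with $d_K(\mu,\nu)<\delta$, the set $\Psi_V(\nu)$ is nonempty and*

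$$d(x,\Psi(\mu))\le L\,d_K(\mu,\nu)^{1/(2k)}\qquad\text{for all }x\in\Psi_V(\nu). \tag{3}$$

The proof uses (ii) only to show that $\Psi_V(\nu)$ is nonempty.

**Proof:**
By (iv), $F_\mu$ is continuous on $U$, since finite convex functions on open sets are continuous. (The Appendix covers the reading of (iv) that admits the value $\infty$.) Also by (iv), there is $c>0$ with

$$F_\mu^r\Big(\frac{u+v}2\Big)\le\frac{F_\mu^r(u)+F_\mu^r(v)}2-c\|u-v\|^2\qquad(u,v\in U). \tag{4}$$

Choose $\rho>0$ such that the closed ball of radius $\rho$ about $\bar y$ lies in $U$ and the estimate in (v) holds for all $y\in Y_V$ in this ball. Put

$$C=\big(2|r|(p/2)^{r-1}/c\big)^{1/2},\qquad \delta=\min\{p/2,\ (\rho/C)^2\}.$$

For $u\in\Psi(\mu)$, the point $h(u)$ is feasible in the program defining $Y_V(\mu)$, so $\pi_V(\bar y)\le\pi_V(h(u))\le g(u)$. The points of $\sigma_V(\bar y)$ have cost $\pi_V(\bar y)$, and they are feasible in (1) because $F_\mu(\bar y)\ge p$. Hence $\sigma_V(\bar y)\subseteq\Psi(\mu)$. As $K$ is compact, we can fix a point $x_*\in\sigma_V(\bar y)$.

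Now let $\varepsilon=d_K(\mu,\nu)<\delta$, $x\in\Psi_V(\nu)$ and $y=h(x)$. Choose $t\in(0,1]$ such that $v=\bar y+t(y-\bar y)$ satisfies

$$\|v-\bar y\|=\min\{\|y-\bar y\|,\rho\},$$

and let $w=(\bar y+v)/2$. Both $v$ and $w$ lie in $U$. Since $F_\mu(\bar y)\ge p$ and $F_\mu(y)\ge F_\nu(y)-\varepsilon\ge p-\varepsilon$, convexity of $F_\mu^r$ gives

$$F_\mu^r(\bar y)\le(p-\varepsilon)^r\quad\text{and}\quad F_\mu^r(v)\le(p-\varepsilon)^r.$$

Since $h$ is concave and $h(x_*)\ge\bar y$, we have $w\le h\big(x_*+\tfrac t2(x-x_*)\big)$. Lemma 2.1 and (iii) therefore give $F_\mu(w)\le p+\varepsilon$, that is,

$$F_\mu^r(w)\ge(p+\varepsilon)^r.$$

Inserting these three bounds into (4) and using the mean value theorem, we find

$$c\|v-\bar y\|^2\le(p-\varepsilon)^r-(p+\varepsilon)^r\le 2|r|(p/2)^{r-1}\varepsilon=cC^2\varepsilon .$$

Thus $\|v-\bar y\|\le C\sqrt\varepsilon<\rho$. By the choice of $v$, this means that $v=y$ and

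$$\|h(x)-\bar y\|\le C\sqrt\varepsilon. \tag{5}$$

Every $u\in K$ with $h(u)\ge y$ is feasible in (2) and so has $g(u)\ge g(x)$. Hence $x\in\sigma_V(y)$, where $y=h(x)\in Y_V$. Now (v) and (5) yield

$$d(x,\Psi(\mu))\le d(x,\sigma_V(\bar y))\le L_\sigma C^{1/k}\varepsilon^{1/(2k)},$$

which is (3).

It remains to see that $\Psi_V(\nu)\neq\emptyset$. For small $\lambda>0$, the point $\hat x=x_*+\lambda(\bar x-x_*)$ lies in $K$, and $F_\mu(h(\hat x))>p$ by (ii) and convexity of $F_\mu^r\circ h$. Decrease $\delta$ so that $\delta\le F_\mu(h(\hat x))-p$. Then the feasible set in (2) contains $\hat x$. It is compact because distribution functions are upper semicontinuous, so $g$ attains its minimum there. □

This completes the proof of the theorem of [3]. Note that the constant in (5) depends only on $p$, $r$ and $c$. The rest of the section contains complements, beginning with the two-sided estimate of [3, Corollary 2.6]. We write $d_H$ for the Hausdorff distance.

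**Corollary 2.3** *Assume (i)–(v), with the left-hand side in (v) replaced by $d_H(\sigma_V(y),\sigma_V(\bar y))$. Then there are $L,\delta>0$ such that $d_H(\Psi_V(\nu),\Psi(\mu))\le L\,d_K(\mu,\nu)^{1/(2k)}$ whenever $d_K(\mu,\nu)<\delta$.*

**Proof:**
For $\nu=\mu$, the preceding proof shows that each $x\in\Psi_V(\mu)=\Psi(\mu)$ satisfies $h(x)=\bar y$ and $x\in\sigma_V(\bar y)$. Hence $\Psi(\mu)=\sigma_V(\bar y)$.

For $d_K(\mu,\nu)<\delta$, pick $x\in\Psi_V(\nu)$. The points of $\sigma_V(h(x))$ are feasible in (2) and have cost $g(x)$, so they belong to $\Psi_V(\nu)$. Each point of $\Psi(\mu)$ is therefore within $L_\sigma\|h(x)-\bar y\|^{1/k}$ of $\Psi_V(\nu)$. Combine this with (5) and (3). □

Under the Slater condition, both strict complementarity and the localization can be removed. To my recollection these are the improvements made in [4], and no novelty is claimed for them. They are included to show that they, too, need no perturbation theory. Here $\Psi(\nu)$ denotes the solution set of (1) with $\nu$ in place of $\mu$.

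**Proposition 2.4** *Assume (i), (ii), (iv) and (v). Then the conclusion of Theorem 2.2 holds, and $\Psi(\nu)=\Psi_V(\nu)$ whenever $d_K(\mu,\nu)$ is small enough.*

**Proof:**
Let $Q$ be the convex set of minimizers of $g$ on $X$. Condition (iii) was used only in proving (3), to exclude a point $z\in Q$ with $F_\mu(h(z))>p$. Suppose that such a point exists. Then $z\in\Psi(\mu)\subseteq K$. For small $\varepsilon=d_K(\mu,\nu)$ it is feasible in (2), so every $x\in\Psi_V(\nu)$ lies in $Q$. Put

$$a=p^r-F_\mu^r(h(z))>0,\qquad b=(p-\varepsilon)^r-p^r=O(\varepsilon).$$

By convexity of $F_\mu^r\circ h$, the point $(ax+bz)/(a+b)\in Q$ is feasible in (1), and so it lies in $\Psi(\mu)$. Thus $d(x,\Psi(\mu))\le(b/a)\operatorname{diam}V$, which implies (3).

If the second assertion failed, there would be measures $\nu_n$ with $\varepsilon_n=d_K(\mu,\nu_n)\to0$, points $x_n\in\Psi_V(\nu_n)$, and points $u_n\in X\setminus V$ with $F_{\nu_n}(h(u_n))\ge p$ and $g(u_n)\le g(x_n)$. Fix $x_*\in\Psi(\mu)$. By (3) and uniform continuity of $g$ on $K$, we have $g(x_n)\to g(x_*)$. The segment $[x_*,u_n]$ meets the boundary of $V$ in a point $v_n\in X$, and convexity gives

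$$g(v_n)\le\max\{g(x_*),g(x_n)\},\qquad F_\mu(h(v_n))\ge p-\varepsilon_n.$$

An accumulation point of the bounded sequence $(v_n)$ then lies in $\Psi(\mu)$ and on the boundary of $V$, contrary to (i). □

In the following example the proof of (3) applies, although two ingredients of the proof in [3] fail.

**Example 2.5** Let $m=s=2$, $g(x)=x_1$, $h(x)=x$, $X=\{x\ge0\mid x_1+x_2=1\}$, and let $V$ be an open ball containing $X$. As in [3, Example 2.10], take $p=1/4$, $r=-1$ and the uniform distribution $\mu$ on $[0,1]^2$.

The only feasible point of (1) is $\bar y=(1/2,1/2)$, and $\Psi(\mu)=Y_V(\mu)=\{\bar y\}$. So (i) and (iii) hold, while (ii) fails. Near $\bar y$, the function $F_\mu^r(y)=1/(y_1y_2)$ has a positive definite Hessian, and $\sigma_V(y)=\{(y_1,1-y_1)\}$ for $y\in Y_V$. Hence (iv) and (v) hold with $k=1$, and (3) holds with rate $1/2$.

The reduced program defining $Y_V(\mu)$ has no Kuhn–Tucker multiplier. Indeed, for any $\lambda\ge0$, its Lagrangian $\pi_V(y)+\lambda(F_\mu^r(y)-p^r)$ equals $1/2-\tau+O(\tau^2)$ at $y=(1/2-\tau,1/2+\tau)$, so it is not minimal at $\bar y$.

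Next, let $\nu_t$ be uniform on $[-t,1-t]^2$, where $0<t\le1/8$. Then $d_K(\mu,\nu_t)\le2t$. For $x\in X$,

$$F_{\nu_t}(x)\le(x_1+t)(x_2+t)=\tfrac14+t+t^2-(x_1-\tfrac12)^2,$$

with equality if $x_1,x_2\le1-t$. Consequently,

$$\Psi_V(\nu_t)=\Big\{\Big(\tfrac12-\sqrt{t+t^2},\ \tfrac12+\sqrt{t+t^2}\Big)\Big\}.$$

The optimal value thus admits no Lipschitz estimate at $\mu$, and the rate $1/2$ in (3) is attained.

## Appendix: r-concave measures

For $r\in(-\infty,0)$, the measure $\mu$ is $r$-concave if

$$\mu(\lambda B_1+(1-\lambda)B_2)^r\le\lambda\,\mu(B_1)^r+(1-\lambda)\,\mu(B_2)^r \tag{6}$$

for convex sets $B_1,B_2$ and $\lambda\in(0,1)$. We need (6) only for products of closed intervals. For other values of $r$ the definition uses the corresponding power mean. Power means increase with $r$, so assuming $r<0$ loses nothing. Taking $B_j=\{\xi\mid\xi\le y^{(j)}\}$ in (6) shows that $F_\mu^r$ is convex.

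Suppose that (iv) is read as allowing $F_\mu^r=\infty$ on part of $U$. The proof of Theorem 2.2 uses (4) only where $F_\mu^r$ is finite, so only the continuity of $F_\mu$ needs justification. The difference $|F_\mu(u)-F_\mu(v)|$ is bounded by the sum of the corresponding differences for the marginal distribution functions. It therefore suffices to show that no marginal $\mu_i$ has an atom $a$.

If $\mu_i(\{a\})=1$, then $F_\mu(\bar y)>0$ forces $\bar y_i\ge a$. So $F_\mu^r$ is finite and constant on the ray from $\bar y$ in the $i$-th coordinate direction, contrary to (4).

If $0<\mu_i(\{a\})<1$, choose a compact interval $I$ with $a\notin I$ and $\mu_i(I)>0$. For small $q>0$, the intervals $I_n=(1-q^n)a+q^nI$, $n\ge1$, are pairwise disjoint. Applying (6) to $\{\xi\mid\xi_i=a\}$ and $\{\xi\mid\xi_i\in I\}$ gives $\mu_i(I_n)\ge\min\{\mu_i(\{a\}),\mu_i(I)\}>0$ for all $n$. This is impossible for a probability measure.
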